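\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\iosub}{\ensuremath{\mathrm{io\mbox{-}SUBEXP}}}
\newcommand{\PW}{\textsc{Possible Winner}}
\newcommand{\ps}{\mathit{ps}}
\newcommand{\fix}{\mathit{fix}}

\title{Refining the Dichotomy of the Possible Winner Problem in Scoring Rules
by the Number of Incomplete Votes and by Running Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \PW\ problem asks whether the partial votes of an election can be completed
so that a given candidate wins. By results of Betzler and Dorn and of
Baumeister and Rothe, it is \np-complete for every nontrivial pure scoring rule
other than plurality and veto. We determine how many incomplete votes this
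hardness needs, for every polynomial-time computable scoring rule, pure or not.
Suppose that there are $m$ candidates, at most $t$ incomplete votes, and
arbitrarily many linear votes, and that $k$ entries of the scoring vector differ
from a most frequent one. Put $h=\min\{m,tk\}$ if $t,k\ge2$, and $h=0$ otherwise.
The problem is \np-complete if, for each $s$, we have $h\ge s$ at some $m$
polynomially bounded in $s$. Otherwise it is not \np-hard unless
$\np\subseteq\iosub$. In particular, two incomplete votes suffice whenever
$k\ge m^{\varepsilon}$ for a fixed $\varepsilon>0$.

Under the Exponential Time Hypothesis, we also find the exponent of the optimal
running time, up to a factor logarithmic in the input length, for every pure rule
on the hard side of the dichotomy. It is $md$, where $d$ is an additive dimension
of the scoring vector. Under the same hypothesis, the optimal dependence on $t$
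for the rule $(2,1,\dots,1,0)$ is $2^{\Theta(t)}$.
\end{abstract}

\section{Introduction}

Computational social choice studies, among other things, how difficult it is to
reason about the outcome of an election (see, e.g., the survey by Faliszewski et
al.~\cite{fhh}). One source of difficulty is missing information, and often
little is missing. Think of a large jury that ranks the entries of a competition.
Nearly all members have handed in their rankings, but two or three have so far
compared only some of the entries. The organizers would like to know which
entries can still win, and they may hope that this is easy to find out because so
few ballots are open.

Konczak and Lang~\cite{kl} formalized this question as the \PW\ problem. After
first hardness results by Xia and Conitzer~\cite{xc}, Betzler and Dorn~\cite{bd}
classified all pure scoring rules except $(2,1,\dots,1,0)$, and Baumeister and
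Rothe~\cite{br} proved \np-completeness for that rule. Thus plurality and veto are
easy, and all other nontrivial pure rules are hard. Betzler and Dorn also covered
broad classes of nonpure rules, and discussed informally the obstacles to
classifying all of them. Later refinements restrict the shape of the votes. Dey
and Misra~\cite{dm} bound the number of undetermined pairs per vote,
Kenig~\cite{kenig} considers partitioned votes, and Chakraborty and
Kolaitis~\cite{ck} consider partial chains.

These classifications let the number of incomplete votes grow with the instance,
so they do not answer the organizers' question. Answers are known for particular
rules. Betzler et al.~\cite{bhn} proved hardness of $j$-approval with two
incomplete votes when $j$ is part of the input, and Betzler~\cite{betzler} proved
fixed-parameter tractability in $j$ and the number of incomplete votes combined.
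For Borda, hardness with two incomplete votes follows from the results on
manipulation by Betzler et al.~\cite{bnw} and Davies et al.~\cite{dknw}. Nor do the
classifications tell us how the hard rules compare in running time. Knop et
al.~\cite{kkm} gave an algorithm whose dependence on the number $m$ of candidates
is $2^{O(m^6\log m)}$, for scores of size at most $m$. In the other direction,
linear-size reductions for particular rules yield conditional lower bounds of
$2^{\Omega(m)}$. We know of no superexponential lower bound for a scoring rule.

We address both questions. Theorem~\ref{thm:class} gives a criterion for
\np-completeness that applies to every scoring rule and every bound on the number
of incomplete votes, both computable in polynomial time. The criterion is
sufficient unconditionally, and it is necessary unless $\np\subseteq\iosub$. The
hardness results of~\cite{bd,br} for pure rules are the special case in which no
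bound is imposed. Theorem~\ref{thm:eth} gives, under the Exponential Time
Hypothesis, nearly matching bounds on the running time for every hard pure rule.
They show that the hard rules are far from equally hard. With polynomially many
votes, Borda needs time at most $2^{O(m\log m)}$, whereas the Dowdall rule
$(1,\frac12,\dots,\frac1m)$ admits no algorithm with running time
$2^{o(m^2/\log m)}$. Finally, Theorem~\ref{thm:210} shows under the same hypothesis
that the rule of Baumeister and Rothe has complexity $2^{\Theta(t)}$ in the number
$t$ of incomplete votes.

\section{Definitions and Notation}

An election has a set $C$ of $m$ candidates and a list $V$ of votes. A
\emph{partial vote} is a strict partial order $\succ$ on $C$. It is
\emph{incomplete} if it is not linear. An \emph{extension} of $V$ replaces each
vote by a linear order containing it. A \emph{scoring vector}
$\vec\alpha=(\alpha_1,\dots,\alpha_m)$ consists of nonnegative integers
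$\alpha_1\ge\dots\ge\alpha_m$. A linear vote gives $\alpha_p$ points to the
candidate in position $p$, and the candidates with the highest total score win. A
\emph{scoring rule} $\mathcal E$ provides such a vector for each $m$, computable in
binary in time polynomial in $m$. It is \emph{pure} if each vector arises from the
preceding one by inserting one entry.

A \emph{bound} is a function $t\colon\mathbb N\to\mathbb N\cup\{\infty\}$ computable
in time polynomial in $m$. We study the following problem.

\begin{center}\small
\begin{tabular}{lp{0.74\textwidth}}
\toprule
\multicolumn{2}{c}{$(\mathcal E,t)$-\PW}\\
\midrule
\textbf{Given:} & A set $C$ of $m$ candidates, a candidate $c\in C$, and a list $V$
of partial votes of which at most $t(m)$ are incomplete.\\
\textbf{Question:} & Does $c$ win under $\mathcal E$ in some extension of $V$?\\
\bottomrule
\end{tabular}
\end{center}

The usual problem is the case $t=\infty$. Candidates and votes are listed one by
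one, and $N$ denotes the input length. All our results hold both in this
nonunique-winner case and in the unique-winner case, where $c$ must be the only
winner. Hardness refers to polynomial-time many-one reductions.

A \emph{level} of $\vec\alpha$ is a maximal interval of positions with equal
entries. The \emph{gaps} are the numbers $g_p=\alpha_p-\alpha_{p+1}$, and $p$ is a
\emph{step} if $g_p>0$. Let $r$ be the number of steps, and let $k$ be $m$ minus the
length of a longest level. Thus $k\le1$ exactly if $\vec\alpha$ is constant or is,
up to scaling and translation, the vector of plurality or veto. We have $k=2$ for
$(2,1,\dots,1,0)$ and $k=m-1$ for Borda. For at most $t$ incomplete votes, put
\[
h=\begin{cases}\min\{m,\,tk\}&\text{if $t\ge2$ and $k\ge2$,}\\
0&\text{otherwise.}\end{cases}
\]

Call a set $D$ of steps \emph{dissociated} if $\sum_{p\in D}\mu_pg_p\ne0$ for every
nonzero $\mu\in\{-2,\dots,2\}^D$. (The customary notion allows only the
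coefficients $0$ and $\pm1$.) The \emph{dimension} $d$ of $\vec\alpha$ is the
largest size of such a set. Both Borda and $(2,1,\dots,1,0)$ have $d=1$. If $D$ is
a largest dissociated set, then every number $2g_j$ is an integer combination of
the $g_p$, $p\in D$, with coefficients of absolute value at most $4$. A sum of
$\tau$ entries of $\vec\alpha$ has the form $\tau\alpha_m+\sum_jn_jg_j$ with
$0\le n_j\le\tau$. Hence
\begin{equation}\label{eq:sums}
\text{sums of $\tau$ entries of $\vec\alpha$ take at most $(8\tau m+1)^d$ values.}
\end{equation}

For a rule and a bound we write $k(m)$, $d(m)$, and $h(m)$. Inserting an entry
lengthens the longest level by zero or one and creates at most two new gaps. So
every pure rule satisfies
\begin{equation}\label{eq:pure}
k(m)\le k(m+1)\le k(m)+1\qquad\text{and}\qquad d(m+1)\le d(m)+2.
\end{equation}

A \emph{formula} is a conjunction of $s\ge1$ clauses with one to three literals
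each. The \emph{Exponential Time Hypothesis} (ETH) implies that satisfiability of
formulas cannot be decided in time $2^{o(s)}$~\cite{ipz}. A language is in \iosub\
if for each $\varepsilon>0$ some algorithm with running time
$2^{O(\lambda^\varepsilon)}$ is correct on all inputs of length $\lambda$, for
infinitely many $\lambda$.

\section{A Classification by the Number of Incomplete Votes}

Theorem~\ref{thm:class} below shows that the growth of $h$ decides whether \PW\ is
\np-complete. Its proof rests on a reduction that takes the scoring vector as part
of its input, so no relation between the vectors for different $m$ is needed.

The votes in our reductions form a list $V^p$, in which the score of $c$ is fixed,
and a list $V^\ell$ of linear votes. Write $\ps(x)$ for the score of $x$ in an
extension of $V^p$. A number is \emph{admissible} if it is given in the form
$|V^p|\alpha_m+\sum_jn_jg_j$ with integers $n_j$ written in unary. Every sum of
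$|V^p|$ entries of $\vec\alpha$ can be given in this form. The following is a
variant of the lemma on maximum partial scores by Betzler and Dorn~\cite{bd}
(see also~\cite[Lemma~1]{ck}), and it is proved with their circular blocks.

\begin{lemma}\label{lem:scores}
Let $\vec\alpha$ be nonconstant, and let $\ps(c)$ be the same in all extensions of
$V^p$. Let $G\subsetneq C-\{c\}$ be a set of \emph{guarded} candidates, with an
admissible number $\beta(x)$ for each $x\in G$. One can construct in polynomial
time a list $V^\ell$ such that, in every extension of $V^p\cup V^\ell$, the score of
each $x\in G$ minus that of $c$ equals $\ps(x)-\beta(x)$, and every unguarded
candidate other than $c$ has fewer points than $c$. The length of $V^\ell$ is
polynomial in $m$, $|V^p|$, and the unary coefficients.
\end{lemma}

\begin{proof}
Fix an unguarded $c'\ne c$. The $m$ cyclic shifts of a linear vote give all
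candidates the same score. Start from a vote with $x$ and $c'$ in positions $j$ and
$j+1$, in either order, and exchange them in this one vote. The resulting block
changes the score of $x$ relative to $c$ by $g_j$ or $-g_j$, as we wish, and affects
no other candidate except $c'$. Using such blocks, give each $x\in G$ a lead of
$\ps(c)-\beta(x)$ over $c$ in $V^\ell$.

Let $B$ be the number of votes so far, including $V^p$. No candidate leads $c$ by
more than $B(\alpha_1-\alpha_m)$. For each unguarded $y\ne c$ add $B+1$ blocks of
$m-1$ votes in which $y$ is last and the others are shifted cyclically. Each block
lowers $y$ by at least $\alpha_1-\alpha_m$ relative to everybody else, and preserves
all other differences.
\end{proof}

An \emph{encoding} of a formula $\varphi$ consists of $C$, $c$, $V^p$, and $G$ as in
Lemma~\ref{lem:scores}, and of admissible numbers $\beta(x)<\beta^+(x)$ for
$x\in G$, with two properties.
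\begin{enumerate}
\item If $\varphi$ is satisfiable, some extension has $\ps(x)\le\beta(x)$ for all
$x\in G$.
\item If some extension has $\ps(x)<\beta^+(x)$ for all $x\in G$, then $\varphi$ is
satisfiable.
\end{enumerate}
Lemma~\ref{lem:scores} turns an encoding into a \PW\ instance that is a yes-instance
exactly if $\varphi$ is satisfiable. Apply it with $\beta$ in the nonunique-winner
case and with $\beta^+$ in the unique-winner case. In each construction below, $C$
consists of the candidates we name, of $c$, and of enough further unguarded
candidates (at least one) to make $|C|=m$.

We describe a partial vote by disjoint intervals of positions, its \emph{windows}.
Each window holds a partially ordered set with as many candidates as it has
positions. These sets are disjoint, and the remaining candidates take the remaining
positions in some fixed order. Candidates that do not share a window are compared
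by position, so the windows are extended independently. A \emph{cut} at a step $p$
with \emph{quota} $q$ is a window whose first $q$ positions are $p-q+1,\dots,p$ and
lie in one level. The candidates that take these positions are called \emph{high}.
The possible sets of high candidates are exactly the upward closed sets of size $q$.

A \emph{port} is a guarded candidate $x$ with two designated votes and steps
$p_1,p_2$. In the $i$th of these votes, $x$ either receives $\alpha_{p_i}$ points, in
which case we again call it high, or at most $\alpha_{p_i+1}$ points. From all other
votes of $V^p$ it receives a fixed total $\fix(x)$. For a port we always put
\begin{align*}
\beta(x)&=\fix(x)+\max\{\alpha_{p_1}+\alpha_{p_2+1},\ \alpha_{p_1+1}+\alpha_{p_2}\},\\
\beta^+(x)&=\fix(x)+\alpha_{p_1}+\alpha_{p_2}.
\end{align*}
Whatever the sizes of the two gaps, each of the conditions $\ps(x)\le\beta(x)$ and
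$\ps(x)<\beta^+(x)$ then says that \emph{$x$ is not high twice}.

Next we put $\varphi$ into a convenient form, using the truth-setting rings from the
classical reduction to three-dimensional matching~\cite{gj}. For each variable $x$
of $\varphi$ introduce a variable $x'$, replace every literal $\neg x$ by $x'$, and
add the clause $\neg x\vee\neg x'$. The resulting formula $\psi$ is satisfiable
exactly if $\varphi$ is, and each of its clauses is all-positive or all-negative. It
has at most $6s$ variables, $4s$ clauses, and $9s$ occurrences of variables.

For a variable $y$ with $o_y\ge1$ occurrences in $\psi$, and for $i=0,\dots,o_y$,
create \emph{items} $a_{y,i},b_{y,i},\bar b_{y,i}$ and a \emph{switch} $(y,i)$ with
the two \emph{options}
\[
F_{y,i}=\{a_{y,i},b_{y,i}\}\qquad\text{and}\qquad
T_{y,i}=\{a_{y,i+1},\bar b_{y,i}\},
\]
where indices are taken modulo $o_y+1$. For $1\le i\le o_y$, the clause containing
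the $i$th occurrence of $y$ has the option $\{b_{y,i}\}$ if this occurrence is
positive, and $\{\bar b_{y,i}\}$ if it is negative. Switches and clauses are called
\emph{units}. Their number $n$ is at most $19s$. Each item lies in at most two
options, and these belong to different units.

A \emph{selection} chooses one option of each unit such that the chosen options are
pairwise disjoint. In a \emph{relaxed selection}, the switch $(y,i)$ may also choose
$\{a_{y,i},a_{y,i+1}\}$. Let $H=(O,E)$ be the graph on the options in which two
options are adjacent if they intersect or belong to the same unit. Then $|O|\le3n$,
no independent set has more than $n$ vertices, and those with $n$ vertices are the
selections.

\begin{lemma}\label{lem:select}
If $\varphi$ is satisfiable, there is a selection. If there is a relaxed selection,
then $\varphi$ is satisfiable. The graph $H$ has maximum degree at most three, and a
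proper $3$-coloring of it can be found in polynomial time.
\end{lemma}

\begin{proof}
Given an assignment satisfying $\psi$, choose all $T_{y,i}$ for true $y$, all
$F_{y,i}$ for false $y$, and in each clause the option of a true literal. This is a
selection.

In a relaxed selection, each of the $o_y+1$ switches of $y$ takes at least one of
the $o_y+1$ items $a_{y,i}$, hence exactly one. So only proper options are chosen. If
$T_{y,i}$ is chosen, then $F_{y,i+1}$ is not, so all switches of $y$ choose $T$ or
all choose $F$. Make $y$ true in the first case and false in the second. A clause can
choose $\{b_{y,i}\}$ only if $y$ is true, and $\{\bar b_{y,i}\}$ only if $y$ is false.
Thus $\psi$ is satisfied.

An option of a switch has one neighbor in its unit and at most two outside. An option
of a clause has at most two inside and one outside. Every component of $H$ contains
the cycle formed by the switch options of some variable $y$, and on it the vertex
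$F_{y,0}$ of degree two. Coloring the component greedily, in order of decreasing
distance from this vertex, uses at most three colors.
\end{proof}

Our first construction makes use of the number of steps. With $t=n$ replaced by
$t=12n$ it already covers every vector with $k\ge2$ and enough candidates, including
$(2,1,\dots,1,0)$.

\begin{lemma}\label{lem:steps}
If $k\ge2$, $t\ge2$, $tr\ge12n$, and $m\ge4n+2$, then an encoding of $\varphi$ with
$|V^p|\le\min\{t,2n\}$ can be constructed in polynomial time.
\end{lemma}

\begin{proof}
The items become candidates. Those that lie in two options will be ports, and the
others are unguarded.

Suppose first that $r=1$. The only step $p$ satisfies $2\le p\le m-2$, since
$k\ge2$. Give each unit its own vote with one cut at $p$. For a clause, the cut has
quota one and holds the items of the clause, unordered. For the switch $(y,i)$, it
has quota two and holds the chains $a_{y,i}\succ b_{y,i}$ and
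$a_{y,i+1}\succ\bar b_{y,i}$. (Similar windows are used for $j$-approval
in~\cite{xc,dm}.) The possible sets of high candidates are exactly the choices
allowed in a relaxed selection, so Lemma~\ref{lem:select} shows that this is an
encoding.

Now let $r\ge2$. For $j\ge0$, if $p$ and $p'$ are the $(3j+1)$st and the $(3j+2)$nd
step, call the interval $[p,p'+1]$ a \emph{site}. There are
$\lfloor(r+1)/3\rfloor\ge r/4$ sites. They are pairwise disjoint, and each has at
least three positions. We may form $\lfloor t/2\rfloor\ge t/3$ pairs of votes, each
with a \emph{left} and a \emph{right} vote. As $tr/12\ge n$, each unit can be given
its own combination of a pair and a site $[p,p'+1]$. Unused votes are omitted.

A clause gets a cut at $p$ with quota one that holds its items, unordered. This cut
lies in the right vote if the clause is positive and in the left vote otherwise. The
switch $(y,i)$ uses its site as a window in both votes. Both windows hold a new
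guarded candidate $z=z_{y,i}$, who is incomparable to the rest of the window, and a
chain:
\[
\text{left: }\ a_{y,i}\succ\dots\succ b_{y,i},\qquad\qquad
\text{right: }\ a_{y,i+1}\succ\dots\succ\bar b_{y,i}.
\]
Each port is named once in a left vote and once in a right vote, so nobody is named
twice in one vote. The dots stand for $p'-p-1$ candidates not named in that vote.
These stay in the level $[p+1,p']$, so their scores are fixed.

The head of a chain is high, with respect to $p$, exactly if $z$ is not first in the
window. Its tail is high, with respect to $p'$, exactly if $z$ is last. Candidate $z$
gets $\alpha_p$ points if first, $\alpha_{p'+1}$ if last, and $\alpha_{p+1}$
otherwise. With $\fix(z)$ its score in all other votes, put
\[
\beta(z)=\fix(z)+\alpha_p+\alpha_{p'+1},\qquad
\beta^+(z)=\fix(z)+\alpha_p+\alpha_{p+1}.
\]
We have named at most $4n$ candidates.

Suppose there is a selection. If it contains $F_{y,i}$, place $z_{y,i}$ last on the
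left and first on the right. If it contains $T_{y,i}$, do the opposite. In each
clause make the chosen item high. The high items of each unit are then exactly its
chosen option, so no port is high twice, and $\ps(z)=\beta(z)$ for every $z$.

Conversely, suppose that $\ps(x)<\beta^+(x)$ for all guarded $x$. If $z_{y,i}$ is
first in one of its windows, it must be last in the other, so both items of $F_{y,i}$
or both items of $T_{y,i}$ are high there. If it is first in neither, then $a_{y,i}$
and $a_{y,i+1}$ are high there. Every clause has a high item. As no port is high
twice, we obtain a relaxed selection, and $\varphi$ is satisfiable.
\end{proof}

If $r$ is much smaller than $k$, we use long levels instead. A \emph{zone} of
\emph{width} $w$ at a step $p$ is an interval $[p-w+1,p+w]\subseteq[1,m]$ whose first
half lies in one level. It has room for any cut at $p$ with at most $w$ high and at
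most $w$ other candidates.

\begin{lemma}\label{lem:zones}
For nonconstant $\vec\alpha$ one can find in polynomial time at most $r$ pairwise
disjoint zones of total width at least $k/4$.
\end{lemma}

\begin{proof}
For each level $L$ but the last, ending at $p$, take the zone at $p$ of width
$w_L=\min\{|L|,m-p\}$. If always $w_L=|L|$, the widths sum to $m$ minus the length of
the last level. Otherwise let $L$ be the first level with $w_L<|L|$. The widths up to
and including $w_L$ then sum to $m-|L|$. In both cases the total is at least $k$. The
first halves of the zones are disjoint, so the zones cover at least $k$ positions.

Delete zones one at a time as long as some zone is contained in the union of the
others, and number the rest by their left endpoints. The odd-numbered zones are then
pairwise disjoint, and so are the even-numbered ones. One of the two families covers
at least $k/2$ positions.
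\end{proof}

A zone must hold many gadgets at once, and a cut controls only their total number of
high candidates. The next construction is designed so that this total suffices.

\begin{lemma}\label{lem:three}
If $t\ge3$, $r\le k/40$, $tk\ge200n$, and $m\ge14n+2$, then an encoding of $\varphi$
with $|V^p|\le\min\{t,3n\}$ can be constructed in polynomial time.
\end{lemma}

\begin{proof}
Declare one option of each unit its \emph{leader}. Each option $u\in O$ becomes an
unguarded candidate and gets a \emph{block} $B_u$ of candidates containing $u$. The
other members of the blocks are the following ports.
\begin{enumerate}
\item For each edge $e=\{u,v\}$ of $H$ there are ports $e$ and $e'$, both in $B_u$
and in $B_v$.
\item For each option $v$ that is not a leader there is a port $f_v$, in $B_v$ and in
the block of the leader of its unit.
\end{enumerate}
The only relations in $B_u$ are $e\succ u$ for the edges $e$ at $u$. Give $B_u$ the
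quota $q_u=\deg(u)+1\le4$, and note that $0\le|B_u|-q_u\le5$. There are
$2|E|+|O|-n$ ports, and at most $14n$ named candidates in all.

Take a proper $3$-coloring of $H$, and reserve $\lfloor t/3\rfloor\ge t/5$ votes for
each color. Blocks of the same color are disjoint. A zone of width $w$ has room for a
cut that holds the disjoint union of up to $\lfloor w/5\rfloor$ such blocks, with the
sum of their quotas as its quota. By Lemma~\ref{lem:zones}, one vote has room for at
least $k/20-r\ge k/40$ blocks. The votes of one color thus have room for at least
$tk/200\ge n$ blocks, and no color class is larger than $n$. Distribute the blocks
accordingly, and omit unused votes. Each port then lies in two cuts, in different
votes.

Suppose that $I$ is a selection. Make $u$ high for each $u\in I$. For each edge $e$,
make $e$ high in the block of one endpoint, taking the endpoint in $I$ if there is
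one, and make $e'$ high in the block of the other. Make $f_v$ high in $B_v$ if
$v\notin I$, and in the block of the leader if $v\in I$. Every block $B_u$ now has
$\deg(u)$ high candidates of the forms $e$ and $e'$, and exactly one more. These form
an upward closed set of size $q_u$. So an extension with exactly these high candidates
exists, and in it no port is high twice.

Conversely, suppose that no port is high twice. The quotas sum to $2|E|+|O|$, which
exceeds the number of ports by $n$. Hence at least $n$ options are high. If two of
them were joined by an edge $e$, the port $e$ would be high twice. So they form a
selection, and $\varphi$ is satisfiable.
\end{proof}

With only two votes we use one wide zone. The idea of playing two large approval sets
against each other is due to Betzler et al.~\cite{bhn}.

\begin{lemma}\label{lem:two}
If $\vec\alpha$ has a zone of width at least $6n^2$, then an encoding of $\varphi$
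with $|V^p|=2$ can be constructed in polynomial time.
\end{lemma}

\begin{proof}
Let $\bar E$ be the set of nonadjacent pairs of options. Any two units have a pair of
disjoint options, so $|\bar E|\ge\binom n2$. Also
$|O|+|\bar E|\le3n+\binom{3n}2\le6n^2\le m/2$. The options become ports, and the pairs
in $\bar E$ become unguarded candidates. Each of the two votes has one cut in the zone.
The first cut has quota $n+\binom n2$ and holds $O\cup\bar E$, where each pair is
ranked below its two members. The second has quota $|O|-n$ and holds $O$, unordered.

Given a selection $I$, make $I$ and its pairs high in the first vote, and $O-I$ in the
second. Conversely, if no port is high twice, the first vote has $j\le n$ high
options, and hence at most $j+\binom j2$ high candidates. Its quota forces $j=n$ and
forces all pairs of these options to lie in $\bar E$. They form a selection.
\end{proof}

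From now on let $K=10^7$. We have not tried to optimize this constant.

\begin{theorem}\label{thm:reduction}
There is a polynomial-time algorithm that takes a scoring vector of length $m$, a
value $t$, and a formula $\varphi$ with $s$ clauses such that
\[
t\ge3\ \text{ and }\ h\ge Ks,\qquad\text{or}\qquad t\ge2\ \text{ and }\ h\ge Ks^3.
\]
It outputs a \PW\ instance for this vector with $m^{O(1)}$ votes, at most
$\min\{t,57s\}$ of them incomplete, that is a yes-instance if and only if $\varphi$
is satisfiable.
\end{theorem}

\begin{proof}
Replacing $t$ by $\min\{t,m\}$ does not change $h$, so we may assume that $t$ is
finite. Since $h>0$, we have $k\ge2$. Recall that $n\le19s$.

If $t\ge3$, both $m$ and $tk$ are at least $Ks\ge480n$. Apply Lemma~\ref{lem:steps}
if $r\ge k/40$, and Lemma~\ref{lem:three} otherwise.

If $t=2$, then $m\ge4n+2$ and $k\ge Ks^3/2\ge144n^3$. Apply Lemma~\ref{lem:steps} if
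$r\ge6n$. Otherwise Lemma~\ref{lem:zones} provides a zone of width at least
$k/(4r)\ge6n^2$, and Lemma~\ref{lem:two} applies.

In all cases Lemma~\ref{lem:scores} completes the instance.
\end{proof}

The matching upper bounds use standard methods.

\begin{lemma}\label{lem:upper}
For every scoring rule, instances with at most $t$ incomplete votes can be solved in
polynomial time if $h=0$. If $h>0$, they can be solved in time
$N^{O(\min\{tk,\,md\})}$, and hence in time $N^{O(h^2)}$. Time $N^{O(h)}$ suffices if
the entries of the scoring vectors are bounded by a polynomial in $m$.
\end{lemma}

\begin{proof}
If $k\le1$, the vector is constant, or the polynomial-time algorithms for plurality
and veto apply~\cite[Proposition~1]{bd}. If just one vote is incomplete, try every
position for $c$ in it. This fixes the score of $c$ and gives each other candidate an
earliest permitted position, if any. What remains is to schedule unit-length jobs on
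one machine subject to release times, deadlines, and precedence constraints. This is
possible in polynomial time~\cite[comment on problem SS1]{gj}. (Kimelfeld et
al.~\cite{kkt} use scheduling in a similar way.)

Now let $h>0$. The first algorithm tries, in each incomplete vote, all ways of filling
the $k$ positions outside a fixed longest level. There are at most $m^{tk}$
combinations. Each determines all scores, and its consistency with the votes is
checked by testing acyclicity. The second algorithm goes through the votes in turn,
lists the at most $m!$ extensions of each, and maintains the set of attainable vectors
of total scores. By~\eqref{eq:sums} there are $N^{O(md)}$ such vectors, and there are
$N^{O(m)}$ if the entries are polynomially bounded. Run both algorithms in parallel.
The bounds in terms of $h$ follow because $d<m$.
\end{proof}

Call $(\mathcal E,t)$ \emph{dense} if there is a polynomial $Q$ such that, for every
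$s\ge1$, some $m\le Q(s)$ has $h(m)\ge s$.

\begin{theorem}\label{thm:class}
Let $\mathcal E$ be any scoring rule and $t$ any bound.
\begin{enumerate}
\item If $(\mathcal E,t)$ is dense, then $(\mathcal E,t)$-\PW\ is \np-complete.
\item If it is not dense, the problem is not \np-hard unless $\np\subseteq\iosub$.
\item If $h$ is bounded, the problem is solvable in polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
Membership in \np\ holds because an extension can be guessed and evaluated. In the
dense case, given a formula with $s$ clauses, search for an $m\le Q(Ks^3)$ with
$h(m)\ge Ks^3$ and apply Theorem~\ref{thm:reduction}. This proves the first claim. The
third follows from Lemma~\ref{lem:upper}.

Suppose that $(\mathcal E,t)$ is not dense. For each integer $e\ge1$ there are then
infinitely many $s$ such that $h(m)<s$ for all $m\le s^e$. Indeed, if no $s\ge s_0$
had this property, $Q(s)=(s+s_0)^e$ would witness density.

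Let $L\in\np$ reduce to the problem in time $\lambda^a$ on inputs of length
$\lambda\ge2$, where $a$ is an integer. Given $\varepsilon>0$, fix an integer
$j>2/\varepsilon$ and put $e=aj$. For each $s\ge2$ as above, inputs of length
$\lambda=s^j$ are mapped to instances with $m\le N\le s^e$, and so with
$h(m)<\lambda^{1/j}$. Lemma~\ref{lem:upper} solves these in time
$2^{O(\lambda^{2/j}\log\lambda)}$. Stopping this algorithm after
$2^{\lambda^\varepsilon}$ steps leaves it correct for infinitely many lengths. Hence
$L\in\iosub$.
\end{proof}

The two extreme choices of $t$ deserve a separate statement.

\begin{corollary}\label{cor:extreme}
Let $\mathcal E$ be a scoring rule.
\begin{enumerate}
\item With one incomplete vote, \PW\ is solvable in polynomial time. With two, it is
\np-complete if $k(m)\ge m^\varepsilon$ for some $\varepsilon>0$ and all large $m$. If
$\mathcal E$ is pure and no such $\varepsilon$ exists, then no constant number of
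incomplete votes yields \np-hardness, unless $\np\subseteq\iosub$.
\item Assume that $\np\not\subseteq\iosub$, and let $M=\{m\mid k(m)\ge2\}$. The
unrestricted problem is solvable in polynomial time exactly if $M$ is finite. It is
\np-complete exactly if $M$ meets every interval $[s,Q(s)]$, $s\ge1$, for some
polynomial $Q$.
\end{enumerate}
\end{corollary}

\begin{proof}
Two points do not follow at once from Theorem~\ref{thm:class}. First, let $\mathcal E$
be pure and $(\mathcal E,t)$ dense for a constant $t$. Since $k$ is nondecreasing
by~\eqref{eq:pure}, there is an integer $a$ with $k(s^a)\ge s/t$ for all $s\ge2$. So
$k(m)\ge m^{1/(2a)}$ for large $m$.

Second, suppose that $M$ is infinite and the unrestricted problem is solvable in
polynomial time. Reduce a given $L\in\np$ to formulas with at most $\lambda^a$ clauses.
For infinitely many lengths $\lambda$, the interval $[K\lambda^a,K(\lambda+1)^a]$
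contains some $m\in M$. On those lengths Theorem~\ref{thm:reduction} lets us decide $L$
in polynomial time, so $L\in\iosub$.
\end{proof}

For a pure rule, $M$ is empty or contains all large integers. The dichotomy
of~\cite{bd,br} is therefore a special case of the unconditional first and third parts
of Theorem~\ref{thm:class}.

\section{Nearly Matching Bounds on the Running Time}

Theorem~\ref{thm:eth} below shows that, under ETH, the exponent $md$ in
Lemma~\ref{lem:upper} is optimal up to a logarithmic factor for every hard pure rule.
So far each candidate has enforced only one constraint. We now let the score of one
candidate enforce $\Omega(d)$ constraints at once, in the spirit of lower bounds for
integer programs with few rows~\cite{kpw}. The device that forces a free candidate to
one end of its window is due to Xia and Conitzer~\cite{xc}, and was extended to unequal
gaps by Betzler and Dorn~\cite{bd}.

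\begin{lemma}\label{lem:dimension}
Given a scoring vector with $k\ge2$ and a formula $\varphi$ with $s$ clauses such that
$md\ge100Ks$, one can construct a \PW\ instance for this vector with $m^{O(1)}$ votes
that is a yes-instance if and only if $\varphi$ is satisfiable. The running time is
$m^{O(d)}$ times a polynomial in the length of the input.
\end{lemma}

\begin{proof}
Exhaustive search over sets of increasing size finds $d$ and a largest dissociated set
$D$ within the time bound. If $d<100$, then $m\ge Ks$, and we apply
Theorem~\ref{thm:reduction} with $t=m$. So let $d\ge100$, which implies $m>100$.

We first rewrite selections as exact covers. Let $X$ consist of all units and items, so
that $|X|\le4n$. Let $\mathcal S$ contain, for each option, the set consisting of its
items and its unit, and for each item the singleton of that item. Every set has at most
three elements, every element lies in at most three sets, and
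$\tau=|\mathcal S|\le6n$. The exact covers of $X$ are the selections, completed by
singletons. With $\sigma$ switches and $\kappa$ clauses, a selection has $\sigma+\kappa$
options and leaves $\sigma-\kappa$ items uncovered. Thus every exact cover consists of
$q=2\sigma$ sets.

Split $[1,m-1]$ into four intervals of length at most $m/4+1$. One of them contains at
least $d/4$ steps of $D$. Let $p_0$ and $p_1$ be the first and the last of these, and
let $D'$ be the set of the others. Then $|D'|\ge d/5\ge20$. The guarded candidates are a
candidate $z$, a \emph{filler} $f_p$ for each position $p\in[p_0,p_1]$, and a set $Y$ of
$\lfloor m/2\rfloor$ \emph{carriers}. This leaves at least two candidates, one of which
is $c$.

Assign distinct pairs $(y(e),p(e))\in Y\times D'$ to the elements $e\in X$ so that any
two elements of a common set differ in both coordinates. This can be done greedily. An
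element shares a set with at most six others, which leaves at least
\[
(|Y|-6)(|D'|-6)\ \ge\ |Y|\,|D'|/4\ \ge\ md/60\ \ge\ 4n
\]
pairs, and fewer than $4n$ pairs are already in use. Let $n_p$ be the number of elements
with $p(e)=p$.

For each $S\in\mathcal S$, the list $V^p$ has a vote $v_S$ with the single window
$[p_0,p_1+1]$. The window holds a chain $u_{p_0}\succ\dots\succ u_{p_1}$ and the
candidate $z$, who is incomparable to the chain. Here $u_{p(e)}=y(e)$ for $e\in S$, and
$u_p=f_p$ for all other $p$. Candidate $u_p$ receives $\alpha_{p+1}$ points, plus $g_p$
if it precedes $z$. Let $\ps_0$ denote the scores when $z$ is first in every window, and
put
\begin{align*}
\beta(y)&=\ps_0(y)+\sum_{e:\,y(e)=y}g_{p(e)}\qquad\text{for }y\in Y,\\
\beta(f_p)&=\ps_0(f_p)+(q-n_p)\,g_p,\\
\beta(z)&=\ps_0(z)-q\sum_{p=p_0}^{p_1}g_p.
\end{align*}
Let $\beta^+(x)$ be the least sum of $\tau$ entries of $\vec\alpha$ that exceeds
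$\beta(x)$, or $\beta(x)+g_{p_0}$ if there is none. By~\eqref{eq:sums} and
$\tau\le m^2$, there are $m^{O(d)}$ such sums. Dynamic programming over the number of
summands lists them, each with a representation. All these numbers are admissible with
coefficients of size $m^{O(1)}$. We claim that we have an encoding.

Suppose there is an exact cover. Place $z$ last in the windows of its $q$ sets and first
in all others. Each element $e$ contributes $g_{p(e)}$ exactly once to its carrier. The
filler $f_p$ has been replaced by a carrier in exactly $n_p$ of these $q$ windows. Hence
$\ps(x)=\beta(x)$ for all guarded $x$.

Conversely, suppose that $\ps(x)<\beta^+(x)$ for all guarded $x$. By the choice of
$\beta^+$, we have $\ps(x)\le\beta(x)$. The unguarded candidates have fixed scores, so
\[
\sum_{x\in G}\ps(x)=\sum_{x\in G}\ps_0(x)=\sum_{x\in G}\beta(x).
\]
Therefore $\ps(x)=\beta(x)$ for every guarded $x$. The fillers $f_{p_0}$ and $f_{p_1}$
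lie in every window, their gaps are positive, and $n_{p_0}=n_{p_1}=0$. So each of them
precedes $z$ in exactly $q$ votes. Whenever $f_{p_1}$ precedes $z$, so does $f_{p_0}$.
Thus $z$ is last in $q$ windows and first in all others.

Let $\gamma(e)\in\{0,1,2,3\}$ be the number of sets $S\ni e$ such that $z$ is last in
the window of $v_S$. For each carrier $y$, the equation $\ps(y)=\beta(y)$ reads
\[
\sum_{e:\,y(e)=y}(\gamma(e)-1)\,g_{p(e)}=0.
\]
The steps in this sum are distinct members of the dissociated set $D$. Hence
$\gamma(e)=1$ for all $e$, we have an exact cover, and $\varphi$ is satisfiable.
Lemma~\ref{lem:scores} completes the instance.
\end{proof}

\begin{theorem}\label{thm:eth}
Assume ETH, and let $\mathcal E$ be a scoring rule.
\begin{enumerate}
\item Suppose that $k(m)\ge2$ for all large $m$ and that $d(m+1)=O(d(m))$. This holds
for every pure rule with $k(m)\ge2$ for some $m$. Then the unrestricted \PW\ problem can
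be solved in time $N^{O(m\,d(m))}$, but not in time $2^{o(m\,d(m))}N^{O(1)}$.
\item Let $t$ be a bound with $t(m)\ge3$, $h(m)=\omega(\log m)$, and
$h(m+1)=O(h(m))$. Then $(\mathcal E,t)$-\PW\ cannot be solved in time
$2^{o(h(m))}N^{O(1)}$. It can be solved in time $N^{O(h(m))}$ if the entries of the
scoring vectors are polynomially bounded.
\end{enumerate}
Both lower bounds hold already for instances with $m^{O(1)}$ votes.
\end{theorem}

\begin{proof}
The upper bounds are Lemma~\ref{lem:upper}, and the claim about pure rules follows
from~\eqref{eq:pure}. Let $\varphi$ have $s$ clauses, with $s$ large.

For the first claim, take the least $m$ with $m\,d(m)\ge100Ks$. It tends to infinity
with $s$, and the growth condition gives $m\,d(m)=O(s)$. For all $m'\le m$ we have
$d(m')<m'$ and $m'd(m')=O(s)$, hence $d(m')=O(\sqrt s)$. Also $m=O(s)$. So finding $m$
and applying Lemma~\ref{lem:dimension} takes time $2^{O(\sqrt s\log s)}$. An algorithm
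with running time $2^{o(m\,d(m))}N^{O(1)}$ would then decide $\varphi$ in time
$2^{o(s)}$.

For the second claim, take the least $m$ with $h(m)\ge Ks$. Then $h(m)=O(s)$, and so
$m=2^{o(s)}$. Finding $m$ and applying Theorem~\ref{thm:reduction} takes time
$2^{o(s)}$, and we conclude in the same way.
\end{proof}

For example, the pure rule $(2^{m-1},\dots,2,1)$ has $d\ge(m-1)/2$, because the steps
whose gaps are powers of four are dissociated. Under ETH it admits no algorithm with
running time $2^{o(m^2)}N^{O(1)}$.

The Dowdall rule, multiplied by $m!$, is a scoring rule that is pure up to scaling, so
it satisfies~\eqref{eq:pure}. Its gaps are proportional to $1/(p(p+1))$, and the odd
primes $p<m$ form a dissociated set. Indeed, in a nontrivial combination with
coefficients in $\{-2,\dots,2\}$, the largest prime that occurs divides the reduced
denominator of exactly one term. Thus $d=\Omega(m/\log m)$, and ETH excludes time
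$2^{o(m^2/\log m)}N^{O(1)}$.

For the rule of Baumeister and Rothe, the dependence on the number of incomplete votes
can be determined without a logarithmic loss.

\begin{theorem}\label{thm:210}
For the rule $(2,1,\dots,1,0)$, instances with $t$ incomplete votes can be solved in
time $4^{t+o(t)}N^{O(1)}$. Under ETH they cannot be solved in time $2^{o(t)}N^{O(1)}$.
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:reduction} with $m=Ks$ and no bound on
the number of incomplete votes, since the instance has at most $57s$ of them.

For the upper bound, note that an extension of a vote $v$ can begin with $a$ and end
with $b$ exactly if $a$ is maximal in $v$, $b$ is minimal in $v$, and $a\ne b$. Only the
last condition couples the two choices. Naor et al.~\cite{nss} construct, in time
$2^jj^{O(\log j)}\nu^{O(1)}$, a family of $0/1$ labelings of a $\nu$-element set that
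realizes every pattern on every $j$ elements. Apply this with $j=2t$ to the $mt$ pairs
$(v,x)$ of an incomplete vote and a candidate. For each labeling, allow $x$ to be first
in $v$ only if $(v,x)$ has label $1$, and last only if it has label $0$. This enforces
$a\ne b$, and every extension respects some labeling.

Fix a labeling and one of the at most $2|V|+1$ possible scores of $c$. Use a nonnegative
variable for each allowed first place and each allowed last place. Require each
incomplete vote to have exactly one of each kind. For each candidate, the number of
first places minus the number of last places must be at most a known integer, and for
$c$ it must equal a known integer. After negating the equations for the first places,
every column of this system has one entry $1$, one entry $-1$, and zeros elsewhere. The
system is therefore totally unimodular, and the existence of an integral solution can be
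decided in polynomial time.
\end{proof}

\section{Conclusions and Future Research}

We have refined the dichotomy of Betzler and Dorn~\cite{bd} and Baumeister and
Rothe~\cite{br} in two ways. Assuming $\np\not\subseteq\iosub$, the growth of $h$
characterizes \np-completeness for all scoring rules and all bounds on the number of
incomplete votes. Assuming ETH, the product $md$ is the exponent of the optimal running
time for every hard pure rule, up to a factor logarithmic in the input length.

Elkind et al.~\cite{efs} reduce \PW\ to \textsc{Swap Bribery} without changing the
candidates or the number of votes. The lower bound in the first part of
Theorem~\ref{thm:eth} therefore holds for \textsc{Swap Bribery} as well. Our reductions
say nothing about coalitional manipulation, where the incomplete votes must be empty.
They also do not subsume the results on votes of special shapes in~\cite{ck,dm,kenig}.

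Several questions remain. With exactly two incomplete votes, our reduction encodes in
general only $\Omega(h^{1/3})$ clauses. Lemma~\ref{lem:steps} gives $\Omega(h)$ clauses
when $r=\Omega(k)$, as for Borda, and we do not know whether this is possible for
$\lfloor m/2\rfloor$-approval. We also leave open the logarithmic factor in
Theorem~\ref{thm:eth}, and the right exponent when the scores are superpolynomial and
the number of incomplete votes is restricted. Finally, our instances contain
polynomially many linear votes. A natural next goal is a classification of scoring
rules by the total number of votes.

{\small
\begin{thebibliography}{99}

\bibitem{br} D.~Baumeister and J.~Rothe. Taking the final step to a full dichotomy of
the possible winner problem in pure scoring rules. \emph{Information Processing
Letters}, 112(5):186--190, 2012.

\bibitem{betzler} N.~Betzler. On problem kernels for possible winner determination under
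the $k$-approval protocol. In \emph{Proc.\ MFCS}, 2010.

\bibitem{bd} N.~Betzler and B.~Dorn. Towards a dichotomy for the Possible Winner problem
in elections based on scoring rules. \emph{Journal of Computer and System Sciences},
76(8):812--836, 2010.

\bibitem{bhn} N.~Betzler, S.~Hemmann, and R.~Niedermeier. A multivariate complexity
analysis of determining possible winners given incomplete votes. In \emph{Proc.\ IJCAI},
2009.

\bibitem{bnw} N.~Betzler, R.~Niedermeier, and G.~Woeginger. Unweighted coalitional
manipulation under the Borda rule is NP-hard. In \emph{Proc.\ IJCAI}, 2011.

\bibitem{ck} V.~Chakraborty and P.~Kolaitis. The complexity of possible winners on
partial chains. arXiv:2002.12510, 2020.

\bibitem{dknw} J.~Davies, G.~Katsirelos, N.~Narodytska, and T.~Walsh. Complexity of and
algorithms for Borda manipulation. In \emph{Proc.\ AAAI}, 2011.

\bibitem{dm} P.~Dey and N.~Misra. On the exact amount of missing information that makes
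finding possible winners hard. In \emph{Proc.\ MFCS}, 2017.

\bibitem{efs} E.~Elkind, P.~Faliszewski, and A.~Slinko. Swap bribery. In
\emph{Proc.\ SAGT}, 2009.

\bibitem{fhh} P.~Faliszewski, E.~Hemaspaandra, and L.~Hemaspaandra. Using complexity to
protect elections. \emph{Communications of the ACM}, 53(11):74--82, 2010.

\bibitem{gj} M.~Garey and D.~Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{ipz} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly
exponential complexity? \emph{Journal of Computer and System Sciences}, 63(4):512--530,
2001.

\bibitem{kenig} B.~Kenig. The complexity of the possible winner problem over partitioned
preferences. arXiv:1802.09001, 2018.

\bibitem{kkt} B.~Kimelfeld, P.~Kolaitis, and M.~Tibi. Query evaluation in election
databases. In \emph{Proc.\ PODS}, 2019.

\bibitem{kkm} D.~Knop, M.~Kouteck\'y, and M.~Mnich. Voting and bribing in
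single-exponential time. arXiv:1812.01852, 2018.

\bibitem{kpw} D.~Knop, M.~Pilipczuk, and M.~Wrochna. Tight complexity lower bounds for
integer linear programming with few constraints. In \emph{Proc.\ STACS}, 2019.

\bibitem{kl} K.~Konczak and J.~Lang. Voting procedures with incomplete preferences. In
\emph{Proc.\ IJCAI Workshop on Advances in Preference Handling}, 2005.

\bibitem{nss} M.~Naor, L.~Schulman, and A.~Srinivasan. Splitters and near-optimal
derandomization. In \emph{Proc.\ FOCS}, 1995.

\bibitem{xc} L.~Xia and V.~Conitzer. Determining possible and necessary winners under
common voting rules given partial orders. \emph{Journal of Artificial Intelligence
Research}, 41:25--67, 2011.

\end{thebibliography}
}

\end{document}
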